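\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\RMSE}{RMSE}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\MCE}{MCE}
\DeclareMathOperator{\FE}{FE}
\DeclareMathOperator{\ATE}{ATE}
\DeclareMathOperator{\ADD}{ADD}

\title{A One-Variable Proof of the Completeness Guarantee\\
for Concept Attributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept \emph{attributions} divide a prediction among the concepts found in an
input, and their \emph{additivity error} records how far the parts are from
adding up to the whole.
K\r{u}r, Kuku\v{c}ka, Br\'azdil, and Musil bounded this error for insertion,
occlusion, and gradient-times-input whenever the decoded prediction head has a
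Lipschitz gradient.
We give a shorter proof of their theorem, with the same assumptions and the same
constant.
The error at an input is the increment of a single function of one variable whose
derivative is Lipschitz and starts at zero, so one integration bounds it.
No affine surrogate model is needed, and no individual attribution has to be
approximated.
As a supplement, the same function yields the optimal constant for each rule and
each number of concepts.
\end{abstract}

\section{Introduction}

Concept-based explainable AI accounts for the output of a neural network in terms
of properties that a person can recognize \citep{poeta}.
Many such methods encode a latent representation into concepts and then score each
concept's share of the prediction \citep{fel}.
A basic requirement on the scores is \emph{completeness}: with a baseline added,
they should total the prediction \citep{sundararajan}.

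\citet{kur} analyze this requirement for general \emph{concept autoencoders}.
Their first two theorems, on fidelity and model completeness, follow at once from
the definitions.
Their main technical result, Theorem~3, concerns attributions.
If $C(x)$ is the concept representation of an input $x$, and the head $\gamma$
that maps it to a prediction has an $M$-Lipschitz gradient, then three standard
attribution rules have additivity error at most
$M\sqrt{\mathbb{E}\|C(x)\|^4}$.

We prove this by switching the concepts on gradually.
Write $v=C(x)$ as the sum of its concept blocks $P_iv$, and compare turning up all
blocks together with turning up each one alone:
\[
    F(t)=\gamma(tv)-\sum_{i=1}^k\gamma(tP_iv),\qquad 0\leq t\leq1.
\]
The error of insertion is exactly $F(1)-F(0)$.
Since the blocks sum to $v$, we have $F'(0)=0$.
Since they are orthogonal, $F'$ is $2M\|v\|^2$-Lipschitz.
The error is therefore at most $M\|v\|^2$.
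Occlusion is the same computation run from $v$ down to zero, and
gradient-times-input takes one further line.

\paragraph{Contributions}
The theorem belongs to \citet{kur}; this note adds two things.
\begin{enumerate}
    \item \textbf{A shorter proof.}
    We derive the curvature bound at full strength from the chain rule and the
    fundamental theorem of calculus (Appendix~\ref{app:main}).
    \item \textbf{Optimal constants under the original assumptions.}
    The best replacement for $M$ is $(1-1/k)M$ for insertion and occlusion, and
    $M/2$ for gradient-times-input (Appendix~\ref{app:tight}).
    For heads that are smooth on the whole space, the first value already follows
    from the argument of \citet{cao}.
    The shorter proof does not depend on this supplement.
\end{enumerate}

\section{Framework}

We recall the objects of \citet{kur} that the guarantees involve.

\paragraph{Model}
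The \emph{model} is a composition $f=g\circ h$ of a \emph{latent extractor}
$h\colon\mathcal X\to\mathcal Z\subseteq\mathbb R^d$ and a \emph{prediction head}
$g\colon\mathcal Z\to\mathbb R^N$.

\paragraph{Concept Autoencoder}
A \emph{concept autoencoder} $A=(E,D)$ with $k$ concepts consists of maps
$E\colon\mathcal Z\to\mathcal V$ and $D\colon\mathcal V\to\mathcal Z$, where
$\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_k$.
It determines the \emph{concept representation} $C=E\circ h$, the
\emph{decoded head} $\gamma=g\circ D$, and the \emph{induced model}
$f_A=\gamma\circ C$.

\section{Completeness Guarantees}
\label{sec:guarantees}

\paragraph{Common Assumptions and Notation}
Inputs are drawn from a probability distribution $p$ on $\mathcal X$.
Vector norms are Euclidean, and
$\RMSE(f_1,f_2)=(\mathbb E_{x\sim p}\|f_1(x)-f_2(x)\|^2)^{1/2}$ is the $L^2(p)$
distance.
As in \citet{kur}, functions are taken to be measurable and the errors finite.

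\subsection{Fidelity and Model Completeness}

The \emph{reconstruction}, \emph{fidelity}, and \emph{model completeness errors}
are
\[
    \RE(A)=\RMSE(h,D\circ C),\quad
    \FE(A)=\RMSE(f,f_A),\quad
    \MCE(A)=\inf_{\eta}\RMSE(f,\eta\circ C),
\]
where $\eta$ ranges over heads $\mathcal V\to\mathbb R^N$.
For an $L_g$-Lipschitz $g$, Theorems~1 and~2 of \citet{kur} state that
\[
    \MCE(A)\leq\FE(A)\leq L_g\RE(A).
\]
The first inequality is the choice $\eta=\gamma$.
The second is the $L^2(p)$ norm of the inequality
$\|g(h(x))-g(D(C(x)))\|\leq L_g\|h(x)-D(C(x))\|$.
This is their argument, and we claim no simplification of it.

\subsection{Attribution Completeness}

From here on $N=1$, and each $\mathcal V_i$ is a subset of $\mathbb R^{m_i}$
containing zero.
Let $P_i$ be the orthogonal projection of $\mathcal W=\prod_j\mathbb R^{m_j}$
that keeps block $i$ and sets the others to zero.
Thus every $u\in\mathcal W$ satisfies
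\begin{equation}
\label{eq:blocks}
    \sum_iP_iu=u,\qquad \sum_i\|P_iu\|^2=\|u\|^2.
\end{equation}
With the baseline $b=\gamma(0)$ and $v=C(x)$, the three attribution rules are
\begin{align*}
    \varphi_i(x)&=\gamma(P_iv)-b &&\text{(Insertion)},\\
    \varphi_i(x)&=\gamma(v)-\gamma(v-P_iv) &&\text{(Occlusion)},\\
    \varphi_i(x)&=\langle\nabla\gamma(v),P_iv\rangle
        &&\text{(Gradient-times-input)}.
\end{align*}
Set $f_\varphi=b+\sum_i\varphi_i$.
The \emph{additivity error} is $\ADD(A,\varphi)=\RMSE(f_A,f_\varphi)$, and the
\emph{attribution error} is $\ATE(A,\varphi)=\RMSE(f,f_\varphi)$.

\paragraph{Curvature Assumptions}
Let $\Omega\subseteq\mathcal W$ be an open set that contains the segments
\begin{equation}
\label{eq:segments}
    [0,v],\qquad[0,P_iv],\qquad[v,v-P_iv]
\end{equation}
for all $v=C(x)$ and all $i$; it need not be convex.
Suppose that $\gamma$ extends from $\Omega\cap\mathcal V$ to a differentiable
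function on $\Omega$, again written $\gamma$, and that for some finite $M\geq0$,
\begin{equation}
\label{eq:lip}
    \|\nabla\gamma(y)-\nabla\gamma(y')\|\leq M\|y-y'\|
    \qquad\text{for all }y,y'\in\Omega.
\end{equation}
Suppose also that $\|C(x)\|$ has a finite fourth moment.

\begin{theorem}[Curvature bound; Theorem~3 of \citealp{kur}]
\label{thm:main}
With the curvature assumptions in force, each of the three rules obeys
\[
    \ADD(A,\varphi)\leq M\sqrt{\mathbb E_{x\sim p}\bigl[\|C(x)\|^4\bigr]}.
\]
\end{theorem}

Appendix~\ref{app:main} contains the whole proof.

The remaining attribution guarantees of \citet{kur} follow.
The triangle inequality gives $\ATE(A,\varphi)\leq\FE(A)+\ADD(A,\varphi)$, which
carries the bound over to the original model.
For an affine $\gamma$ one takes $\Omega=\mathcal W$ and $M=0$, so that
$\ADD(A,\varphi)=0$ and $\ATE(A,\varphi)=\FE(A)$.

\subsection{Tightness}

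\citet{kur} measure the slack in their bound experimentally.
Its worst-case slack can be computed exactly.

\begin{proposition}[Optimal constants]
\label{prop:tight}
Theorem~\ref{thm:main} remains true when the factor $M$ in its conclusion is
replaced by $(1-1/k)M$ for insertion and occlusion, and by $M/2$ for
gradient-times-input.
For every $k\geq1$ and $M\geq0$, one model attains all three bounds.
\end{proposition}

This is proved in Appendix~\ref{app:tight}.
In particular, the constant of Theorem~\ref{thm:main} is the best one that holds
for all three rules and all $k$.

\section{Related Work}

\paragraph{The Original Proof}
The only earlier proof of Theorem~\ref{thm:main} known to us is in Appendix~B.4 of
\citet{kur}.
It constructs an affine surrogate that depends on the input and the rule, and
splits the additivity error into two $L^2(p)$ distances through that surrogate.
It then bounds one Taylor remainder for the prediction and, for insertion and
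occlusion, one more for each concept, before recombining the estimates.
Our proof rests on the same two facts, \eqref{eq:blocks} and \eqref{eq:lip}, but
subtracts before it estimates.
The linear terms then cancel by themselves, in the identity $F'(0)=0$.
This removes the surrogate, the splitting, the approximation of each attribution,
and the separate estimates for insertion and occlusion.

\paragraph{Integration Along Segments}
Integrating a Lipschitz derivative along a segment is the textbook route to the
quadratic Taylor bound \citep[Lemma~1.2.3]{nesterov}.
We borrow that device and apply it to $F$; our line for gradient-times-input is the
textbook computation unchanged.
The identity $\gamma(v)-\gamma(0)=\int_0^1\langle\nabla\gamma(tv),v\rangle\,dt$ is
also the reason that integrated gradients are complete \citep{sundararajan}.

\paragraph{Linear Extrapolation}
For nonzero scalar blocks, the insertion model is the value at $v$ of the affine
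function that interpolates $\gamma$ at $0,P_1v,\ldots,P_kv$.
\citet[Theorem~3.1 and Corollary~3.2]{cao} bound such extrapolation errors by
summing Taylor remainders, for functions with a Lipschitz gradient on the whole
space.
Their best expansion point is here $v/k$, and it gives the constant $(1-1/k)M$.
That argument uses the segments $[v/k,P_iv]$, which $\Omega$ need not contain,
whereas Proposition~\ref{prop:tight} uses only the segments in
\eqref{eq:segments}.
Our extremal example is, up to sign, an instance of the worst-case quadratic in
their Section~4.
For quadratic heads, the question is closely related to the comparison of a matrix
with its off-diagonal part by \citet{bhatia}.

\section{Conclusion}

The curvature bound for concept attributions reduces to one-variable calculus.
The concept blocks sum to the representation, so the error vanishes to first
order.
They are orthogonal, so its second-order growth is bounded independently of their
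number.

\subsection*{AI Use Statement}

This note, including its proofs, was written by an AI model.
No step relies on numerical computation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Fix $x$, and put $v=C(x)$ and $r=\gamma(v)-b-\sum_i\varphi_i(x)$.
Since $\ADD(A,\varphi)$ is the $L^2(p)$ norm of $r$, it suffices to show that
$|r|\leq M\|v\|^2$.

Take $(w,u)=(0,v)$ for insertion and $(w,u)=(v,-v)$ for occlusion.
Write $u_i=P_iu$ and
\[
    F(t)=\gamma(w+tu)-\sum_i\gamma(w+tu_i),\qquad0\leq t\leq1.
\]
All arguments lie on the segments \eqref{eq:segments}, and $F(1)-F(0)$ equals $r$
for insertion and $-r$ for occlusion.
The derivative
\[
    F'(t)=\langle\nabla\gamma(w+tu),u\rangle
          -\sum_i\langle\nabla\gamma(w+tu_i),u_i\rangle
\]
vanishes at $t=0$, because $u=\sum_iu_i$.
By Cauchy--Schwarz, \eqref{eq:lip}, and \eqref{eq:blocks},
\[
    |F'(t)|=|F'(t)-F'(0)|
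    \leq Mt\Bigl(\|u\|^2+\sum_i\|u_i\|^2\Bigr)=2Mt\|v\|^2,
\]
and integration over $[0,1]$ gives $|r|\leq M\|v\|^2$.

For gradient-times-input, the attributions sum to
$\langle\nabla\gamma(v),v\rangle$, so
\[
    |r|=\Bigl|\int_0^1\langle\nabla\gamma(tv)-\nabla\gamma(v),v\rangle\,dt\Bigr|
    \leq\int_0^1M(1-t)\|v\|^2\,dt=\tfrac12M\|v\|^2.
    \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
\emph{Upper bounds.}
Appendix~\ref{app:main} already gives $M/2$ for gradient-times-input.
For the other two rules, keep its notation.
If $k=1$, then $F=0$ and so $r=0$.
Let $k\geq2$ and $\theta=1-2/k\geq0$, so that $1+k\theta=k-1$.
Fix $t\in[0,1]$ and set $d_i=\nabla\gamma(w+tu)-\nabla\gamma(w+tu_i)$.
Then $F'(t)=\sum_i\langle d_i,u_i\rangle$, and \eqref{eq:lip} gives
\[
    \|d_i\|\leq Mt\|u-u_i\|,\qquad\|d_i-d_j\|\leq Mt\|u_i-u_j\|.
\]
Pair the identity $(k-1)u_i=(u_i+\theta u)+\theta\sum_j(u_i-u_j)$ with $d_i$ and
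sum over $i$:
\begin{equation}
\label{eq:pairs}
    (k-1)F'(t)=\sum_i\langle d_i,u_i+\theta u\rangle
    +\theta\sum_{i<j}\langle d_i-d_j,u_i-u_j\rangle.
\end{equation}
The $u_i$ are orthogonal, and $1+2\theta+k\theta^2=k-1$, so
\[
    \sum_i\|u-u_i\|^2=\sum_i\|u_i+\theta u\|^2
    =\sum_{i<j}\|u_i-u_j\|^2=(k-1)\|v\|^2.
\]
By Cauchy--Schwarz, each of the two sums in \eqref{eq:pairs} is thus at most
$(k-1)Mt\|v\|^2$ in absolute value.
Hence $|F'(t)|\leq(1+\theta)Mt\|v\|^2$, and integration gives
$|r|\leq(1-1/k)M\|v\|^2$.
Taking $L^2(p)$ norms proves the bound.

\emph{Equality.}
Let $\mathcal X$ be a single point, let
$\mathcal Z=\mathcal V=\Omega=\mathbb R^k$ with scalar blocks, and let $E$ and $D$
be the identity.
Take $h(x)=\mathbf 1=(1,\ldots,1)$ and
\[
    g(z)=\gamma(z)=\tfrac M2\langle z,Hz\rangle,
    \qquad H=\tfrac2k\mathbf 1\mathbf 1^\top-I.
\]
The matrix $H$ is symmetric and $H^2=I$, so $\nabla\gamma(z)=MHz$ is
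$M$-Lipschitz.
Here $v=\mathbf 1$, $Hv=v$, $\|v\|^2=k$, $b=0$, and $\gamma(v)=Mk/2$.
The three rules give
\begin{align*}
    \varphi_i&=M\bigl(\tfrac1k-\tfrac12\bigr), & r&=(k-1)M
        &&\text{(Insertion)},\\
    \varphi_i&=M\bigl(\tfrac32-\tfrac1k\bigr), & r&=-(k-1)M
        &&\text{(Occlusion)},\\
    \varphi_i&=M, & r&=-kM/2
        &&\text{(Gradient-times-input)}.
\end{align*}
In each case $\ADD(A,\varphi)=|r|$ equals the stated bound.
\end{proof}

\end{document}
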